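\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\Pr}{\mathbb{P}_{\mathrm{real}}}
\newcommand{\Pg}{\mathbb{P}_G}
\newcommand{\Pe}{\mathbb{P}_E}
\newcommand{\wass}{\mathcal{W}}
\newcommand{\stein}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Kernel Sobolev Regularization in Stein Bridging\\ via Two-Sided Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein Bridging trains an energy model together with a sample generator and couples them through a Stein discrepancy. The main theorem of Wu, Gao and Zha states that this joint problem is equivalent to a game whose Wasserstein critic pays a kernel Sobolev penalty. We give an elementary proof that uses no minimax theorem and no compactness: the two objectives lie between the same two bounds. The original argument aims at more, namely equality of the objectives at each fixed energy. We show that this equality is false, even for two Gaussians and a Gaussian kernel, and that it becomes true when the generator may be a signed measure.
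\end{abstract}

\section{Introduction}

An explicit generative model describes data by a density, often known only up to a constant, and an implicit one describes data by a sampler. Wu, Gao and Zha \cite{WGZ} proposed to learn one model of each kind at once. Their loss, called \emph{Stein Bridging}, compares each model with the data and also compares the models with each other. Their main result \cite[Theorem~1]{WGZ} eliminates the generator from this loss and leaves a kernel Sobolev penalty on the Wasserstein critic in its place.

The argument in \cite{WGZ} fixes the energy, exchanges a minimum with a maximum, and solves for the generator in closed form. The theorem does not need this computation, since both problems also minimize over all energies. It is enough to bound the two objectives, and the bounds come from three evident choices: the zero critic, the generator that copies the energy model, and the generator that copies the data. Appendix~\ref{appx-lit} reviews the earlier work on which we draw. The contributions of this paper are the following.

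i) We prove the equivalence from one chain of inequalities (Theorem~\ref{thm:main}). The two problems have the same optimal value. If the energy's data-fitting term has positive weight, they also have the same minimizers and minimizing sequences, and their objectives agree up to an explicit factor.

ii) We determine what the penalized game computes at a fixed energy: the optimum over \emph{signed} generators (Theorem~\ref{thm:fixed}).

iii) We show by examples that ``equivalent'' cannot mean equality at each energy, and that the positive weight in i) is needed for the claim on minimizers (Proposition~\ref{prop:gap}).

\section{Background}\label{sec:background}

We use the definitions of \cite{WGZ} and spell out the conventions that make their integrals meaningful. All measures are on $\R^d$ and have a finite first moment. We write $\E_\P[g]=\int g\,d\P$ even when $\P$ is signed. The symbols $C_0^\infty$ and $C_0^1$ refer to compactly supported functions.

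\textbf{Kernel and Stein Class.}
Let $k$ be a continuous positive definite kernel, and let $\cH$ be its reproducing kernel Hilbert space of $\R^d$-valued functions. With $\kappa(x)=\sqrt{k(x,x)}$, each $f\in\cH$ is continuous and satisfies $|f|\le\kappa\norm{f}_\cH$. Fix $\chi\in C_0^\infty$ with $0\le\chi\le1$ and $\chi=1$ near $0$, and put $\chi_n(x)=\chi(x/n)$. We call a density $p$, possibly signed, \emph{regular} if it is $C^1$ and
\begin{equation}\label{eq:class}
\int p\,f\cdot\nabla\chi_n\,dx\to0\qquad\text{for all }f\in\cH.
\end{equation}
This expresses the usual Stein class requirement that integration by parts leave no boundary term (\cite[Definition~2.1]{LLJ}, \cite[Appendix~B]{WGZ}). It is automatic when $\int\kappa|p|<\infty$, so it is no restriction for a bounded kernel.

\textbf{Energy Model.}
An energy is a function $E:\R^d\to\R$ such that $e^{-E}$ normalizes to a regular probability density. The corresponding distribution is $\Pe$.

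\textbf{Stein Discrepancy.}
If $\P$ has a regular density $p$, let $w=\nabla p+p\nabla E$. When $\int\kappa|w|<\infty$, the kernel Stein discrepancy is
\begin{equation}\label{eq:ksd}
\stein(\P,\Pe)=\iint w(x)^\top k(x,x')\,w(x')\,dx\,dx'=\norm{m(\P)}_\cH^2,
\qquad m(\P)=\int k(x,\cdot)\,w(x)\,dx.
\end{equation}
In all other cases it is $+\infty$. For a probability distribution $w=p\,\nabla\log(d\P/d\Pe)$, so this is the definition used in the proof in \cite{WGZ}. Appendix~\ref{appx-singular} treats the other common definition, which can be finite for singular $\P$.

\textbf{Wasserstein Metric.}
A \emph{critic} is a $1$-Lipschitz function $D$, and
$\wass(\P,\Q)=\sup_D\{\E_\Q[D]-\E_\P[D]\}$.
We use this formula for signed measures of mass one as well.

\textbf{Kernel Sobolev Dual Norm.}
We abbreviate $\norm{D}_{H^{-1}(\Pe;k)}$ to
\begin{equation}\label{eq:norm}
\norm{D}_E=\sup_{u\in C_0^\infty}\Big\{\E_{\Pe}[Du]:\ \E_{\Pe}[u]=0,\ \
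\E_{x,x'\sim\Pe}[\nabla u(x)^\top k(x,x')\nabla u(x')]\le1\Big\}\in[0,\infty].
\end{equation}

\section{The Model: Stein Bridging}

Let $\Pr$ be the data distribution, and let $\Pg$ be the distribution produced by a generator $G$. Take $\lambda_1\ge0$ and $\lambda_2>0$, with the convention $0\cdot\infty=0$. The Stein Bridging problem is
\begin{equation}\label{eq:primal}
\inf_{E,G}\ \big\{\wass(\Pr,\Pg)+\lambda_1\stein(\Pr,\Pe)+\lambda_2\stein(\Pg,\Pe)\big\},
\end{equation}
and the penalized game is
\begin{equation}\label{eq:dual}
\inf_E\sup_D\ \Big\{\E_{\Pe}[D]-\E_{\Pr}[D]-\tfrac1{4\lambda_2}\norm{D}_E^2+\lambda_1\stein(\Pr,\Pe)\Big\}.
\end{equation}
In both problems $E$ ranges over all energies, as specified in \cite[Appendix~C.1]{WGZ}. Define
\begin{align*}
V(E)&=\inf_G\ \big\{\wass(\Pr,\Pg)+\lambda_2\stein(\Pg,\Pe)\big\},\\
U(E)&=\sup_D\ \big\{\E_{\Pe}[D]-\E_{\Pr}[D]-\tfrac1{4\lambda_2}\norm{D}_E^2\big\}.
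\end{align*}
Then \eqref{eq:primal} minimizes $J(E)=V(E)+\lambda_1\stein(\Pr,\Pe)$, and \eqref{eq:dual} minimizes $J^*(E)=U(E)+\lambda_1\stein(\Pr,\Pe)$.

\textbf{Comparison with Existing Works.}
The only earlier argument for the equivalence that we know is the one in \cite[Appendix~C.1]{WGZ}. It seeks to prove $U=V$ using compactness of the set of critics, Sion's minimax theorem, two changes of variable and an auxiliary scalar problem. Along the way it minimizes over all $h=d\Pg/d\Pe-1$ of mean zero, which omits the constraint $h\ge-1$. Proposition~\ref{prop:gap} shows that this omission changes the value. Our proof of the equivalence never exchanges an infimum with a supremum and never solves for the generator.

\section{Theoretical Analysis}

We first state the equivalence and then examine a single energy. The proofs are in Appendices~\ref{appx-main} and~\ref{appx-fixed}, and the first of these is independent of the second.

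\subsection{Equivalence of the Two Problems}\label{sec:equiv}

The following is \cite[Theorem~1]{WGZ}, with the meaning of ``equivalent'' made precise.

\begin{theorem}\label{thm:main}
Suppose that $\Pg$ ranges over all continuous probability distributions. Then \eqref{eq:primal} and \eqref{eq:dual} have the same optimal value. If $\lambda_1>0$, they have the same optimal energies and the same minimizing sequences of energies, and every energy satisfies
\begin{equation}\label{eq:compare}
\lambda_1\stein(\Pr,\Pe)\ \le\ J^*(E)\ \le\ J(E)\ \le\ (\lambda_1+\lambda_2)\,\stein(\Pr,\Pe).
\end{equation}
\end{theorem}

In the most familiar setting, the claims on values and minimizers take only a few lines. Choosing $D=0$ gives $U\ge0$, and dropping the penalty gives $U(E)\le\wass(\Pr,\Pe)$. Choosing $\Pg=\Pe$ gives $0\le V(E)\le\wass(\Pr,\Pe)$. Hence
\begin{equation}\label{eq:easy}
\lambda_1\stein(\Pr,\Pe)\ \le\ J(E),\,J^*(E)\ \le\ \lambda_1\stein(\Pr,\Pe)+\wass(\Pr,\Pe).
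\end{equation}
If $\Pr$ has a positive regular density, both objectives therefore vanish at $\Pe=\Pr$. If in addition $\lambda_1>0$ and $\stein$ separates distributions, both are positive everywhere else.

To allow any data distribution, we mix a little of an energy model into the data density. To allow any kernel and obtain \eqref{eq:compare}, we use the following Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:cs}
Let $D$ be a critic with $\norm{D}_E<\infty$, and let $\P$ be a signed measure of mass one with $\stein(\P,\Pe)<\infty$. Then
\[
\E_{\Pe}[D]-\E_\P[D]\ \le\ \norm{D}_E\sqrt{\stein(\P,\Pe)}\ \le\ \tfrac1{4\lambda_2}\norm{D}_E^2+\lambda_2\stein(\P,\Pe).
\]
\end{lemma}

\subsection{Regularization at a Fixed Energy}\label{sec:fixed}

Keep the assumption on $\Pg$ and fix $E$. Let $\cC_\pm$ be the set of signed measures $\P$ of mass one with $\stein(\P,\Pe)<\infty$, and let $\cC_+$ be the set of probability distributions in $\cC_\pm$. Each of these convex sets $\cC$ induces a penalty on the critic,
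\[
R_\cC(D)=\sup_{\P\in\cC}\ \big\{\E_{\Pe}[D]-\E_\P[D]-\lambda_2\stein(\P,\Pe)\big\}.
\]

\begin{theorem}\label{thm:fixed}
For $\cC=\cC_+$ and for $\cC=\cC_\pm$,
\begin{equation}\label{eq:fixed}
\inf_{\P\in\cC}\big\{\wass(\Pr,\P)+\lambda_2\stein(\P,\Pe)\big\}
=\max_D\big\{\E_{\Pe}[D]-\E_{\Pr}[D]-R_\cC(D)\big\}.
\end{equation}
Moreover, $R_{\cC_\pm}(D)=\norm{D}_E^2/(4\lambda_2)$. Thus \eqref{eq:fixed} equals $V(E)$ for $\cC_+$ and $U(E)$ for $\cC_\pm$.
\end{theorem}

The kernel Sobolev penalty is therefore exact for signed generators, and it is an upper bound on the penalty for actual generators. The difference can be strict.

\begin{proposition}\label{prop:gap}
Let $d=1$, $k(x,x')=e^{-(x-x')^2/2}$ and $\lambda_2>0$.
\begin{enumerate}
\item[(a)] If $\Pe=N(0,1)$ and $\Pr=N(a,1)$ with $a>\sqrt3/\lambda_2$, then $U(E)<V(E)$.
\item[(b)] If $\Pr=N(0,1)$, some energy has $U(E)=0<V(E)$. For $\lambda_1=0$, this energy is optimal in \eqref{eq:dual} but not in \eqref{eq:primal}.
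\end{enumerate}
\end{proposition}

\section{Conclusions and Discussions}

Stein Bridging and the kernel Sobolev game are equivalent because their objectives share upper and lower bounds, and an unrestricted energy can close the gap between these bounds. Convex duality is needed only for the finer question of a fixed energy, where the game turns out to be a signed relaxation of the joint problem.

\textbf{Limitations.} Equality of the optimal values depends on minimizing over all energies. By Proposition~\ref{prop:gap}(a) it can fail for a restricted family, such as a family with one member. For any family and $\lambda_1>0$, \eqref{eq:compare} still places the two values within a factor $1+\lambda_2/\lambda_1$. We do not treat the results of \cite{WGZ} on Moreau--Yosida regularization or on training dynamics.

\appendix

\section{Literature Reviews}\label{appx-lit}

\subsection{Stein Discrepancy and Its Geometry}
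The equivalence of \eqref{eq:primal} and \eqref{eq:dual} was formulated in \cite{WGZ}, and the completion of the square that produces $1/(4\lambda_2)$ comes from there. Lemma~\ref{lem:cs} is a form of the duality between tangent and cotangent norms in the Stein geometry. That geometry was introduced by Liu \cite[Section~3.4]{Liu} and developed by Duncan, N\"usken and Szpruch \cite{DNS} and by N\"usken and Renger \cite[Section~3]{NR}. We prove the form we need directly. Appendix~\ref{appx-singular} exploits the known insensitivity of score-based discrepancies to isolated components \cite{WK}.

\subsection{Duality for Regularized Transport}
The proof of Theorem~\ref{thm:fixed} follows the classical perturbation method of convex duality \cite[Chapter~III]{ET}. The way it recovers a Lipschitz function from a linear functional is standard in the theory of Arens--Eells spaces \cite{Weaver}. Related dual formulas are known for transport costs combined with an $f$-divergence \cite{Terjek} or with a maximum mean discrepancy (\cite{MNJ}, \cite[Appendix~D.2]{CBK}). We do not use those formulas.

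\section{Proofs of Results in Section~\ref{sec:equiv}}\label{appx-main}

\subsection{Proof of Lemma~\ref{lem:cs}}
\begin{proof}
Let $q$ be the density of $\Pe$. The quadratic form in \eqref{eq:norm} is $\norm{Tu}_\cH^2$, where $Tu=\int k(x,\cdot)\nabla u(x)\,q(x)\,dx$. By scaling, $|\E_{\Pe}[Du]|\le\norm{D}_E\norm{Tu}_\cH$ for all $u\in C_0^\infty$ of mean zero. The Riesz representation theorem gives $f\in\cH$ with $\norm{f}_\cH\le\norm{D}_E$ and $\E_{\Pe}[Du]=-\langle f,Tu\rangle_\cH$ for these $u$. Hence the functional $u\mapsto\E_{\Pe}[Du+f\cdot\nabla u]$ is a constant multiple $c\,\E_{\Pe}[u]$ of the mean, that is,
\begin{equation}\label{eq:riesz}
\int(D-c)\,u\,q\,dx=-\int f\cdot\nabla u\;q\,dx.
\end{equation}
By mollification this holds for all $u\in C_0^1$. Take $u=\chi_np/q$, so that $q\nabla u=\chi_nw+p\nabla\chi_n$. Dominated convergence and \eqref{eq:class} give
\[
\E_\P[D]-c=-\int f\cdot w\,dx=-\langle f,m(\P)\rangle_\cH.
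\]
The case $\P=\Pe$, in which $w=0$, shows that $c=\E_{\Pe}[D]$. The first inequality of the lemma is now Cauchy--Schwarz, and the second is AM--GM.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Every energy satisfies
\begin{equation}\label{eq:chain}
0\ \le\ U(E)\ \le\ V(E)\ \le\ \min\{\wass(\Pr,\Pe),\ \lambda_2\stein(\Pr,\Pe)\}.
\end{equation}
For the first inequality take $D=0$. For the second, add $\E_{\Pg}[D]-\E_{\Pr}[D]\le\wass(\Pr,\Pg)$ to Lemma~\ref{lem:cs} with $\P=\Pg$. For the third, take $\Pg=\Pe$ and, when $\stein(\Pr,\Pe)<\infty$, also $\Pg=\Pr$. This proves \eqref{eq:compare}.

Next, let $p$ be a regular probability density and let $E_0$ be an energy with density $q_0$. For $0<\epsilon<1$ the mixture
\[
q_\epsilon=(1-\epsilon)p+\epsilon q_0
\]
is positive and regular. So $E_\epsilon=-\log q_\epsilon$ is an energy, and $\wass(p,q_\epsilon)=\epsilon\,\wass(p,q_0)\to0$.

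If $\lambda_1=0$, choose $p\in C_0^\infty$ as close to $\Pr$ in $\wass$ as desired, by truncating and mollifying. Then \eqref{eq:chain} shows that both optimal values are zero.

If $\lambda_1>0$, we may assume $\stein(\Pr,\P_{E_0})<\infty$ for some $E_0$, since otherwise $J\equiv J^*\equiv\infty$. Let $p$ be the density of $\Pr$, and put $w_0=\nabla p+p\nabla E_0$. Then
\[
\nabla p+p\nabla E_\epsilon=\frac{q_\epsilon\nabla p-p\nabla q_\epsilon}{q_\epsilon}=\frac{\epsilon q_0}{q_\epsilon}\,w_0,
\qquad\text{so}\qquad
\sqrt{\stein(\Pr,\P_{E_\epsilon})}\le\int\frac{\epsilon q_0}{q_\epsilon}\,\kappa\,|w_0|\,dx.
\]
The fraction $\epsilon q_0/q_\epsilon$ is at most $1$ and tends to $0$ where $p>0$. Where $p=0$ we have $\nabla p=0$ and hence $w_0=0$. By dominated convergence, $\stein(\Pr,\P_{E_\epsilon})\to0$.

By \eqref{eq:compare}, both optimal values are zero. In either problem, a sequence of energies is therefore minimizing exactly when $\stein(\Pr,\P_{E_n})\to0$, and an energy is optimal exactly when $\stein(\Pr,\Pe)=0$. In that case $\Pg=\Pr$ attains the infimum in \eqref{eq:primal}.
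\end{proof}

\section{Proofs of Results in Section~\ref{sec:fixed}}\label{appx-fixed}

\subsection{Proof of Theorem~\ref{thm:fixed}}
We use one consequence of the Hahn--Banach theorem: a finite continuous convex function on a normed space has a subgradient at every point \cite[Chapter~I, Proposition~5.2]{ET}.

\begin{proof}
The expression maximized in \eqref{eq:fixed} equals
\[
\Phi(D)=\inf_{\P\in\cC}\big\{\E_\P[D]-\E_{\Pr}[D]+\lambda_2\stein(\P,\Pe)\big\},
\]
which is at most the left side of \eqref{eq:fixed}. To find a critic with equality, give the space of signed measures of mass zero the norm $\norm{\mu}=\sup_D\int D\,d\mu$, and set
\[
F(\mu)=\inf_{\P\in\cC}\big\{\norm{\P-\Pr+\mu}+\lambda_2\stein(\P,\Pe)\big\}.
\]
The left side of \eqref{eq:fixed} is $F(0)$. The function $F$ is finite and $1$-Lipschitz, and it is convex because $m(\P)$ is linear in $\P$. So it has a subgradient $\ell$ at $0$, necessarily of norm at most $1$. Then $D(x)=\ell(\delta_x-\delta_0)$ is a critic, and $\ell(\mu)=\int D\,d\mu$ for finitely supported $\mu$. Such measures are dense, since $\norm{\mu-\pi_\#\mu}\le\int|x-\pi(x)|\,d|\mu|$ for every measurable map $\pi$ with finite range. The formula for $\ell$ thus holds for all $\mu$. For every $\P\in\cC$,
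\[
\lambda_2\stein(\P,\Pe)\ \ge\ F(\Pr-\P)\ \ge\ F(0)+\E_{\Pr}[D]-\E_\P[D].
\]
Hence $\Phi(D)\ge F(0)$, which proves \eqref{eq:fixed}.

For any critic, Lemma~\ref{lem:cs} gives $R_{\cC_\pm}(D)\le\norm{D}_E^2/(4\lambda_2)$. Conversely, if $u$ is feasible in \eqref{eq:norm} and $t\in\R$, then $(1-tu)\Pe\in\cC_\pm$, so $R_{\cC_\pm}(D)\ge t\,\E_{\Pe}[Du]-\lambda_2t^2$. Taking the supremum over $t$ and $u$ gives the reverse inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}
\begin{proof}
Write $\cA f=f'-E'f$. In both parts $E'(x)=O(1+|x|)$. We begin with two facts.

\emph{Critics of finite norm.} For the Gaussian kernel, each $f\in\cH$ satisfies $\int|\hat f(\omega)|^2e^{\omega^2/2}d\omega<\infty$. Hence $e^{r|\omega|}\hat f$ is integrable for every $r$. It follows that $f$ is real analytic and that $f$ and $f'$ vanish at infinity. Integrating by parts in \eqref{eq:riesz} shows that every critic with $\norm{D}_E<\infty$ has the form
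\begin{equation}\label{eq:form}
D=c+f'-E'f,\qquad c\in\R,\ f\in\cH.
\end{equation}

\emph{Lower semicontinuity.} Let $f$ lie in the span of the functions $k(y,\cdot)$. Then $\cA f$ is bounded and continuous. For $\P\in\cC_+$, integration by parts gives $\E_\P[\cA f]=-\langle f,m(\P)\rangle_\cH$. The span is dense in $\cH$, so $\sqrt{\stein(\P,\Pe)}$ is the supremum of $\E_\P[\cA f]$ over such $f$ of norm at most $1$. Therefore $\stein(\cdot,\Pe)$ is lower semicontinuous on $\cC_+$ under weak convergence.

(a) Suppose that $U(E)=V(E)$. Let $(\P_n)\subset\cC_+$ be a minimizing sequence for $V(E)$. By Theorem~\ref{thm:fixed}, some critic $D$ attains $U(E)$, and it has finite norm. The difference $\wass(\Pr,\P_n)+\lambda_2\stein(\P_n,\Pe)-U(E)$ tends to zero and equals
\[
\Big[\wass(\Pr,\P_n)-\E_{\P_n}[D]+\E_{\Pr}[D]\Big]
+\Big[\lambda_2\stein(\P_n,\Pe)+\tfrac1{4\lambda_2}\norm{D}_E^2-\E_{\Pe}[D]+\E_{\P_n}[D]\Big].
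\]
Both brackets are nonnegative, the second by Lemma~\ref{lem:cs}, so the first tends to zero. Let $X$ and $Y_n$ be the quantile functions of $\Pr$ and $\P_n$, viewed as random variables on $(0,1)$. On the line $\wass(\Pr,\P_n)=\E|X-Y_n|$, so the first bracket is $\E[g(X,Y_n)]$, where
\[
g(x,y)=|x-y|-D(y)+D(x)\ge0.
\]
Passing to a subsequence, we have $g(X,Y_n)\to0$ almost surely.

By \eqref{eq:form} with $E'(x)=x$, the critic is real analytic and $D(y)=o(|y|)$. Thus $g(x,y)\to\infty$ as $|y|\to\infty$. Also $g(x,y)>0$ for $y\ne x$. Otherwise $D$ would be affine with slope $\pm1$ between $x$ and $y$, hence on all of $\R$, contradicting $D(y)=o(|y|)$. Since $g$ is continuous, these two properties force $Y_n\to X$ almost surely, and so $\P_n\to\Pr$ weakly.

For the density $p$ of $\Pr$ we have $w=p'+xp=ap$. Hence $\stein(\Pr,\Pe)=a^2\,\E_{x,x'\sim\Pr}[k(x,x')]=a^2/\sqrt3$. Lower semicontinuity and \eqref{eq:chain} now give
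\[
\lambda_2a^2/\sqrt3\ \le\ V(E)\ \le\ \wass(\Pr,\Pe)=a,
\]
which contradicts $a>\sqrt3/\lambda_2$. Since $U\le V$, we conclude that $U(E)<V(E)$.

(b) Let $E'(x)=x+b(x)$, where $b$ is bounded, continuous and nowhere differentiable. Consider a critic of the form \eqref{eq:form}. If $f(x_0)\ne0$, then $E'=(c+f'-D)/f$ is Lipschitz near $x_0$ and so is differentiable somewhere, which is impossible. Thus only constant critics have finite norm, and $U(E)=0$.

For the density $p$ of $\Pr$, the function $w=bp$ is integrable and nonzero. The kernel has a positive Fourier transform, so $0<\stein(\Pr,\Pe)<\infty$. If $V(E)$ were zero, there would be $\P_n\to\Pr$ in $\wass$ with $\stein(\P_n,\Pe)\to0$, contradicting lower semicontinuity. So $V(E)>0$. For $\lambda_1=0$ both optimal values are zero by the proof of Theorem~\ref{thm:main}, and the last claim follows.
\end{proof}

\section{Extension to Singular Data}\label{appx-singular}

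For $k\in C^2$, \cite[Appendix~B]{WGZ} also gives the integrated-by-parts form of the discrepancy:
\[
\widetilde\stein(\P,\Pe)=\norm{\E_\P[\xi_E]}_\cH^2,\qquad \xi_E(x)=\nabla_xk(x,\cdot)-\nabla E(x)\,k(x,\cdot).
\]
We set it to $+\infty$ unless $\E_\P\norm{\xi_E}_\cH<\infty$. In this appendix, energies are required to satisfy Stein's identity $\widetilde\stein(\Pe,\Pe)=0$. Replacing $E$ by $E-\psi$ with $\psi\in C_0^\infty$ preserves this identity, because $\int\operatorname{div}\big((e^\psi-1)e^{-E}f\big)\,dx=0$ for $f\in\cH$.

For singular data, such as an empirical distribution, the infimum of $\widetilde\stein(\Pr,\Pe)$ can be finite and positive. The optimal values still agree.

\begin{proposition}
With $\widetilde\stein$ in place of $\stein$, problems \eqref{eq:primal} and \eqref{eq:dual} both have optimal value $\lambda_1\inf_E\widetilde\stein(\Pr,\Pe)$, for every $\Pr$.
\end{proposition}

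\begin{proof}
The bounds \eqref{eq:easy} hold with the same proof. Let $E_0$ be an energy with density $q_0$. Since $\xi_{E_0-\psi}(x)-\xi_{E_0}(x)=\nabla\psi(x)k(x,\cdot)$, it suffices to find $\psi\in C_0^\infty$ for which
\[
\wass(\Pr,\P_{E_0-\psi})\qquad\text{and}\qquad\Big\lVert\int\nabla\psi(x)\,k(x,\cdot)\,d\Pr(x)\Big\rVert_\cH
\]
are both arbitrarily small.

At Lebesgue-almost every point $a$, the differentiation theorem for measures \cite[Theorem~3.22]{Folland} gives $\Pr(B(a,\delta))=O(\delta^d)$ as $\delta\to0$. Approximate $\Pr$ in $\wass$ by a distribution $\nu=\sum_i\alpha_i\delta_{a_i}$ on finitely many such points, with all $\alpha_i>0$. Fix $M>0$ and a $(d+1)$-dimensional subspace $L\subset C_0^\infty(B(0,1))$.

For each $i$ and each small $\delta$, the $d$ linear equations
\begin{equation}\label{eq:cancel}
\int(\nabla b_i)\big((x-a_i)/\delta\big)\,d\Pr(x)=0
\end{equation}
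have a nonzero solution $b_i\in L$. Scale it so that $\max b_i=\max|b_i|=1$. As $L$ is finite-dimensional, $|\nabla b_i|\le C$ with $C$ independent of $\delta$, and so $b_i\ge1/2$ on a ball of radius $1/(2C)$.

Put $\psi_i(x)=t_ib_i((x-a_i)/\delta)$ with $t_i\ge0$. The mass $\int_{B(a_i,\delta)}e^{\psi_i}q_0\,dx$ is continuous in $t_i$, is $O(\delta^d)$ at $t_i=0$, and is at least $c\,\delta^de^{t_i/2}$ for a constant $c>0$. So it equals $M\alpha_i$ for some $t_i=O(\log(1/\delta))$.

By \eqref{eq:cancel}, we may replace $k(x,\cdot)$ by $k(x,\cdot)-k(a_i,\cdot)$ in the next integral. This difference has norm $O(\delta)$ on $B(a_i,\delta)$ because $k\in C^2$. Hence
\[
\Big\lVert\int\nabla\psi_i(x)\,k(x,\cdot)\,d\Pr(x)\Big\rVert_\cH
\le\frac{Ct_i}{\delta}\cdot O(\delta)\cdot\Pr(B(a_i,\delta))=O\big(\delta^d\log(1/\delta)\big)\to0.
\]
Take $\psi=\sum_i\psi_i$. The balls are disjoint for small $\delta$, and $\P_{E_0-\psi}$ converges in $\wass$ to $(\P_{E_0}+M\nu)/(1+M)$ as $\delta\to0$. This limit is arbitrarily close to $\Pr$ for suitable $\nu$ and large $M$.
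\end{proof}

Here the optimal energies can differ even when $\lambda_1>0$. Take $\Pr=\delta_0$ and the kernel of Proposition~\ref{prop:gap}, so that $\widetilde\stein(\delta_0,\Pe)=1+E'(0)^2$. The energy in part (b), chosen with $b(0)=0$, minimizes this quantity and has $U(E)=0$. The same semicontinuity argument gives $V(E)>0$.

\end{document}
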